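# A short convergence proof for a diffusion method for robust chance constrained problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Parpas, Rustem and Pistikopoulos for their diffusion method. The diffusion lives on a flat torus or is reflected in a compact convex set. Its drift is Lipschitz and affine in the temperature $c/\ln(3+t)$, and $c$ exceeds an explicit constant. If only finitely many scenarios are generated, as happens when the iterates are bounded and the subproblems are solved to a fixed accuracy, the law of the process is within $O(t^{-1/4})$ of the current equilibrium in total variation. The solution operators then converge weak\*, either under the original theorem's hypothesis on a single discretized problem, or for a gradient drift with a unique global minimizer. The proof applies one change of measure inequality twice. For an unconfined diffusion with compactly supported drift and large $c$, we show that the limit is zero.

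## 1 Introduction

We study a stochastic method for the problem

$$
\begin{aligned}
\min_{x\in X,\ \gamma}\quad & \gamma\\
\text{s.t.}\quad & P(f(x,\omega)>\gamma)\le\delta\quad\forall P\in\mathcal P,\\
& P(g(x,\omega)>0)\le\delta\quad\forall P\in\mathcal P.
\end{aligned}\tag{P}
$$

Here $f$ and $g$ are smooth, $\omega$ ranges over a compact set $\Omega\subset\mathbb R^l$, and $\mathcal P$ is a family of distributions with prescribed moments. The method of Parpas, Rustem and Pistikopoulos [1] imposes the constraints on a finite set of scenarios, runs an annealed diffusion on the resulting problem, and then adds a violated scenario. Their main result, Theorem 4.2 of [1], says that for a large cooling constant the operators $\mathcal O_t$ which propagate the law of this diffusion converge to a limit $\mathcal O^*$.

Annealed diffusions have been studied since the 1980s. Geman and Hwang [2] bound the transition density from below, and the argument in [1] is of this kind. It combines Girsanov's theorem, Itô's formula for the Lagrangian, an integration by parts and a Gaussian estimate. It ends by quoting a lower-bound theorem for semigroups, although the $\mathcal O_t$ do not form a semigroup and the bound obtained tends to zero. Chiang, Hwang and Sheu [3] compare the process with one at fixed temperature. Hwang and Sheu [4] use large deviations. Holley, Kusuoka and Stroock [5] use spectral gap estimates for the Gibbs measure, which require a gradient drift but give the sharp cooling constant.

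Our proof needs no transition density, no functional inequality and no formula for the equilibrium. The drift enters the estimates only through its supremum norm. One inequality, applied to a path shifted along a straight line, shows that the process forgets its initial law. This is all that Theorem 4.2 of [1] needs once the scenarios stop changing. The same inequality, applied to a stationary path with a changed clock, shows that the process follows its equilibrium. Our cooling constant is not sharp.

The ingredients are known, and the contribution is their combination. The inequality is that of Bretagnolle and Huber [6]. Steering one path onto another and paying for it by Girsanov's theorem is the coupling of Arnaudon, Thalmaier and Wang [7]; see also [8]. For its use in ergodic estimates see [9], and for related ways of verifying Dobrushin's condition see [10]. Freezing the temperature on a final time window goes back to [3], and is done by a change of clock and drift in [11]. Finite termination is the usual compactness argument for exchange methods [12].

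The statement in [1] does not specify the state space, the limit or the mode of convergence. Section 2 fixes these, and Section 3 states the result. Section 4 shows what happens when the hypotheses are dropped. The convergence proof is in the appendix, and it uses no result of [1].

## 2 A Diffusion for the Discretized Problems

### 2.1 Generation of scenarios

Write $z=(x,\gamma)\in\mathbb R^d$ and $G(z,\omega)=\max\{f(x,\omega)-\gamma,\ g_1(x,\omega),\dots,g_m(x,\omega)\}$. Iteration $k$ treats the problem

$$
\min_{x\in X,\ \gamma}\ \gamma\quad\text{s.t.}\quad G(z,\omega)\le0\quad\forall\omega\in\Omega_k,\tag{$D_k$}
$$

with the inequalities oriented as in (P). Given its output $z_k$, a moment problem either supplies a scenario $u_k$ violated by at least a fixed $\epsilon>0$, or the method stops. After a stop we keep $\Omega_k$ constant. As in the definition of the operators in [1], the sequence $(\Omega_k)$ is regarded as given.

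Each iteration lasts a time $T_M$. Theorem 4.2 of [1] assumes that $T_M$ is large enough for Theorem 2.2 of [1] to apply. As used there, this means that each phase returns a solution of its subproblem, and that the diffusion for a fixed problem has a weak\* limit. We need only the following weaker forms of these two assumptions.

**A 2.1.** The sequence $(z_k)$ is bounded, and $G(z_k,\omega)\le\epsilon/2$ for $\omega\in\Omega_k$. Either $\Omega_{k+1}=\Omega_k$, or $\Omega_{k+1}=\Omega_k\cup\{u_k\}$ with $G(z_k,u_k)\ge\epsilon$.

Under A 2.1 there is a last scenario set (Lemma A.1).

**A 2.2.** For at least one initial law, the diffusion run with the last scenario set converges weak\* to a probability measure $\theta$.

### 2.2 The diffusion and its state space

For $(k-1)T_M\le t<kT_M$ the process solves

$$
dZ(t)=-b(Z(t),t)\,dt+\sqrt{T(t)}\,dB(t),\qquad T(t)=\frac{c}{\ln(3+t)},\tag{2.1}
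$$

where $b$ is the gradient of the Lagrangian $\mathcal H_k$ of $(D_k)$. The multipliers, given by formula (2.7) of [1], depend on time only through $T(t)$, and do so affinely. Hence $\mathcal H_k=H_k^0+T(t)H_k^1$, and

$$
b(z,t)=v_k(z)+T(t)\,w_k(z).\tag{2.2}
$$

In [1], $\mathcal H_k$ is $C^3$ with compact support. Evaluating at two different times shows that the same is true of $H_k^0$ and $H_k^1$. Thus $v_k$ and $w_k$ are bounded and Lipschitz. We assume only this, and do not require them to be gradients. This also accommodates the reading in which the multipliers are held fixed during differentiation.

The proof in [1] takes $Z$ to remain in a compact set. That requires a boundary rule, and we allow either of the usual ones. The state space $E$, of diameter $D$, is

- a flat torus, for instance a cube around the supports with opposite faces identified; or
- a compact convex set with nonempty interior, with normal reflection added to (2.1).

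In both cases an equation with bounded coefficients, measurable in time and Lipschitz in space, has a unique strong solution, and its law is unique. For reflection this is due to Tanaka [13]. The unconfined case is treated in Section 4.

Let $\mathcal O_{s,t}\mu$ be the law of $Z(t)$ when $Z(s)$ has law $\mu$. Put $\mathcal O_t=\mathcal O_{0,t}$, extended linearly to signed measures. For $h\in L^1(E)$, $\mathcal O_th$ is the solution of the forward equation with initial value $h$. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The *frozen equation at time $t$* is (2.1) with the time-independent coefficients $b(\cdot,t)$ and $T(t)$.

## 3 Description of the result

A unit of time near $t$ erases a fraction of order at least $t^{-\kappa}$ of the memory of the process, and $\kappa<1/2$ when $c$ is large. A window of length $\sqrt t$ is therefore long enough to forget the past. It is also so short that the temperature hardly changes.

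**Theorem 3.1.** *Let $E$ be as in Section 2.2. Let the drift have the form (2.2), with $v_k,w_k$ Lipschitz and $|v_k|+|w_k|\le M$ for all large $k$. Suppose that*

$$
c>\hat c:=(2M+D)^2 .
$$

*Put $\kappa=\hat c/(2c)$, $N=\lfloor\sqrt t\rfloor$, $s=t-N$ and $\eta_t=\exp\left(-\tfrac12N(3+t)^{-\kappa}\right)$. Then $\eta_t$ tends to zero faster than any power of $t$, and the following hold for all large $t$ and all probability measures $\mu,\nu$.*

*(i) For any sequence of scenario sets, $\|\mathcal O_{s,t}\mu-\mathcal O_{s,t}\nu\|\le\eta_t$.*

*(ii) The frozen equation at time $t$ has a unique invariant law $\pi_t$. If $\Omega_k$ is eventually constant, then*

$$
\|\mathcal O_t\mu-\pi_t\|\le\eta_t+\frac{2M}{c\,t^{1/4}}.
$$

**Corollary 3.2.** *Let $E$ be as in Section 2.2 and let A 2.1 hold. Suppose that each drift has the form (2.2) with Lipschitz $v_k,w_k$, as it does for a $C^3$ Lagrangian with compact support. Let $M$ bound $|v_k|+|w_k|$ for the last scenario set, and let $c>(2M+D)^2$.*

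*(a) (Theorem 4.2 of [1].) Under A 2.2, for every $h\in L^1(E)$,*

$$
\mathcal O_th\ \longrightarrow\ \mathcal O^*h:=\Big(\int_Eh\Big)\,\theta\qquad\text{weak}^*,
$$

*as $k\to\infty$ with $t\in[(k-1)T_M,kT_M]$.*

*(b) Suppose instead that the last drift is $\nabla H^0+T(t)\nabla H^1$. Then, for every initial law, the probability that $Z(t)$ lies in a given neighbourhood of the global minimizers of $H^0$ tends to one. If there is just one minimizer $z^*$, the conclusion of (a) holds with $\theta=\delta_{z^*}$.*

Assumption A 2.2 is used in (a) only to supply the limit $\theta$. Theorem 3.1 and part (b) do not use it. Whether $\theta$ is carried by solutions of (P) is a separate question, the subject of Theorems 2.2 and 4.1 of [1], and we do not address it.

## 4 Two limiting examples

First, some hypothesis such as A 2.2 is necessary for the drifts allowed in Theorem 3.1. Coronel and Rivera-Letelier [14, Theorem A and Lemma 2.1] construct a smooth function $U$ on the circle whose normalized measures $e^{\beta U}dz$ accumulate at two different point masses as $\beta\to\infty$. For $b=-U'$ these are the laws $\pi_t$, with $\beta=2/T(t)$. By Theorem 3.1(ii), $\mathcal O_t\mu$ then has no limit for any $c>\hat c$.

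Second, one may read the statement in [1] on all of $\mathbb R^d$, with no boundary rule. The operators still converge, but the limit is $\mathcal O^*=0$, so A 2.2 fails. The following proposition is not used elsewhere.

**Proposition 4.1.** *Consider (2.1) on $\mathbb R^d$ with $b$ Lipschitz in $z$. Suppose that, for large $t$, $|b|\le M$ and $b$ vanishes where the first coordinate exceeds $R$ in absolute value, with $M,R>0$. If $c>4MR$, then $\mathcal O_t\mu(A)\to0$ for every initial law $\mu$ and every bounded Borel set $A$.*

*Proof.* Fix a large $t$, and put $\beta=1/T(t)$ and $\Lambda=2Re^{2MR\beta}$. Define an even function of the first coordinate $y$ by

$$
\Psi(0)=\Psi'(0)=0,\qquad\Psi''=2+2M\beta|\Psi'|\,1_{\{|y|\le R\}}.
$$

Then $2|y|\le|\Psi'|\le2|y|+\Lambda$. Hence $y^2\le\Psi\le y^2+\Lambda|y|$ and $\Psi'^2\le8\Psi+2\Lambda^2$. For $\tau\in[t/2,t]$ we have $\beta T(\tau)\ge1$, so the generator $\mathcal A_\tau$ of (2.1) satisfies $\mathcal A_\tau\Psi\ge T(\tau)$.

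Let $\rho(\tau)=2\Lambda^2+4\int_\tau^tT$ and $\varphi=\rho^{-1/8}e^{-\Psi/\rho}$. Then

$$
\frac{(\partial_\tau+\mathcal A_\tau)\varphi}{T(\tau)\varphi}\le\frac1{2\rho}-\frac{4\Psi}{\rho^2}-\frac1\rho+\frac{4\Psi+\Lambda^2}{\rho^2}\le0.
$$

Itô's formula applies because $\Psi$ is $C^1$ and piecewise $C^2$. It gives $\mathbb E\,\varphi(t,Z(t))\le\rho(t/2)^{-1/8}$, and so

$$
\mathbb E\,e^{-\Psi(Z(t))/(2\Lambda^2)}\le\left(\frac{\Lambda^2}{t\,T(t)}\right)^{1/8}.
$$

The right side tends to zero, since $\Lambda^2=4R^2(3+t)^{4MR/c}$. On $A$, the ratio $\Psi/\Lambda^2$ is bounded uniformly in $t$. $\square$

## Appendix

We first show that the scenario sets stop changing. We then prove the change of measure inequality and apply it twice.

**Lemma A.1.** *Under A 2.1, only finitely many scenarios are added.*

*Proof.* If $u_j$ and $u_k$ are added and $j<k$, then $u_j\in\Omega_k$. Hence $G(z_k,u_k)-G(z_k,u_j)\ge\epsilon/2$. Since $G$ is uniformly continuous on compact sets, the added points are separated by a fixed positive distance. The compact set $\Omega$ holds only finitely many such points. $\square$

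**Lemma A.2.** *On an interval $[s,t]$, let $Z$ solve (2.1), and let $Y$ solve the same equation with an additional progressively measurable drift $\xi$. Suppose that $Y(s)$ and $Z(s)$ have the same law, and that $\int_s^t|\xi|^2/T\,d\tau\le K$ almost surely for a constant $K$. Then*

$$
\|\operatorname{law}Y(t)-\operatorname{law}Z(t)\|^2\le1-e^{-K/2}.
$$

*Proof.* Let

$$
L=\exp\left(-\int_s^t\frac{\xi\cdot dB}{\sqrt T}-\frac12\int_s^t\frac{|\xi|^2}{T}\,d\tau\right).
$$

By Girsanov's theorem, $L$ is a probability density under which $Y$ solves (2.1) with the same initial law. The distance to be bounded is therefore at most $\frac12\mathbb E|L-1|$. By Jensen's inequality, $a:=\mathbb E\sqrt L\ge\exp(\frac12\mathbb E\ln L)\ge e^{-K/4}$. By the Cauchy–Schwarz inequality,

$$
(\mathbb E|L-1|)^2\le\mathbb E(\sqrt L-1)^2\ \mathbb E(\sqrt L+1)^2=4(1-a^2).\qquad\square
$$

**Proof of Theorem 3.1.** The claim about $\eta_t$ holds because $\kappa<1/2$. Take $t$ so large that $s\ge t/2$, and that $T\le1$ and $|v_k|+|w_k|\le M$ throughout $[s,t]$. There $|b|\le M$ and $T\ge T(t)$.

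*(i) Shifting the path.* Fix $[r,r+1]\subset[s,t]$ and $z,z'\in E$, and start $Z$ from $z$ at time $r$. On the torus, write $z'=z+e$ with $|e|\le D$, and set

$$
Y(\tau)=Z(\tau)+(r+1-\tau)\,e.
$$

Then $Y(r)=z'$ and $Y(r+1)=Z(r+1)$. Moreover, $Y$ solves (2.1) with the additional drift $\xi=b(Y,\tau)-b(Z,\tau)-e$, and $|\xi|\le2M+D$. The reflected version of this construction is given after the proof.

Compare $Y$ with the solution started from $z'$, using Lemma A.2 with $K=\hat c/T(t)=2\kappa\ln(3+t)$. This gives

$$
\|\mathcal O_{r,r+1}\delta_z-\mathcal O_{r,r+1}\delta_{z'}\|\le q:=\left(1-(3+t)^{-\kappa}\right)^{1/2}.\tag{A.1}
$$

Any difference of probability measures can be written as $\mu-\nu=\|\mu-\nu\|(\mu'-\nu')$, with $\mu',\nu'$ probability measures. Integrating (A.1) against $\mu'(dz)\nu'(dz')$ shows that $\mathcal O_{r,r+1}$ contracts distances by the factor $q$. This is Dobrushin's contraction argument. After $N$ steps the factor is $q^N\le\eta_t$.

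*(ii) Changing the clock.* The same argument shows that the time-one operator of the frozen equation is a strict contraction. By Banach's theorem it has a unique fixed point $\pi_t$. The frozen semigroup commutes with this operator, so it preserves $\pi_t$.

Now let $t$ be so large that $b(z,\tau)=v(z)+T(\tau)w(z)$ on $[s,t]$, with $v$ and $w$ fixed. Let $V$ be a stationary solution of the frozen equation, and put

$$
Y(\tau)=V\left(\int_s^\tau\frac{T(r)}{T(t)}\,dr\right).
$$

Then $Y(\tau)$ has law $\pi_t$ for every $\tau$. Its noise coefficient is $\sqrt{T(\tau)}$, and its drift is $-T(\tau)b(Y,t)/T(t)$. Thus $Y$ solves (2.1) with the additional drift

$$
\xi=b(Y,\tau)-\frac{T(\tau)}{T(t)}\,b(Y,t)=T(\tau)\left(\frac1{T(\tau)}-\frac1{T(t)}\right)v(Y).
$$

The bracket has absolute value at most $N/(cs)\le2/(c\sqrt t)$. Lemma A.2 therefore applies with $K=4M^2/(c^2\sqrt t)$. Since $1-e^{-K/2}\le K$, it gives

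$$
\|\mathcal O_{s,t}\pi_t-\pi_t\|\le\frac{2M}{c\,t^{1/4}}.
$$

Finally, $\mathcal O_t\mu=\mathcal O_{s,t}(\mathcal O_s\mu)$ is within $\eta_t$ of $\mathcal O_{s,t}\pi_t$ by (i). $\square$

*The shift under reflection.* Let $Y$ start from $z'$, be driven by the same $B$, be reflected in $E$, and have drift

$$
-b(Z,\tau)+\frac{Z-Y}{r+1-\tau}.
$$

On closed subintervals of $[r,r+1)$, the pair $(Z,Y)$ solves a reflected equation in $E\times E$ with Lipschitz coefficients, so it is well defined. By convexity, the reflection terms do not increase $|Z-Y|$. Hence

$$
d|Z-Y|^2\le-\frac{2|Z-Y|^2}{r+1-\tau}\,d\tau,\qquad\text{so that}\qquad|Z-Y|\le(r+1-\tau)D.
$$

The drift of $Y$ is thus bounded, and the solution extends to $\tau=r+1$ with $Y(r+1)=Z(r+1)$. Again $|\xi|\le2M+D$, as required.

**Proof of Corollary 3.2.** By Lemma A.1, $\Omega_k$ is eventually constant. By linearity we may assume that $h$ is a probability density.

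(a) Let $\nu_t$ be the law at time $t$ of the diffusion in A 2.2. For large $t$ it has the same coefficients as $Z$ on $[s,t]$, so $\nu_t=\mathcal O_{s,t}\nu_s$. Theorem 3.1(i) gives $\|\mathcal O_th-\nu_t\|\le\eta_t\to0$. Since $\nu_t\to\theta$ weak\*, so does $\mathcal O_th$.

(b) For a gradient drift, the frozen equation has the Gibbs law

$$
\pi_t(dz)\propto\exp\left(-2H^0(z)/T(t)-2H^1(z)\right)dz.
$$

Outside an open neighbourhood $W$ of the minimizers, $H^0\ge\min H^0+2a$ for some $a>0$. On a set of positive volume, $H^0\le\min H^0+a$. Since $H^1$ is bounded, $\pi_t(E\setminus W)=O(e^{-2a/T(t)})\to0$. Theorem 3.1(ii) transfers this to the law of $Z(t)$, and both assertions follow. $\square$
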